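# MINIMAX AND INVARIANT ESTIMATES FOR UNBOUNDED LOSS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In section 3 of [5], Girshick and Savage study the estimation of a translation parameter $\theta$ under a loss $W(g-\theta)\ge 0$. They compare three numbers: the infimum $V$ of the risks of invariant estimates, the minimax risk $\bar V$, and the supremum $\underline V$ of the Bayes risks. Always

$$\underline V\le \bar V\le V. \tag{1.1}$$

They prove that the three agree for bounded loss and for squared error, and they pose the general problem of deciding when $V=\underline V$. They expected the equality to hold very widely, although for $W(t)=t_+=\max(t,0)$ they found an example with $V=\infty$ and $\bar V=0$. A discrete version appears in [2].

Sufficient conditions were later given by Kudō [7] and Kiefer [6], as part of the Hunt–Stein theory surveyed in [3]. For a location parameter the standard condition is that truncating the error distribution to a large bounded set should change $V$ only slightly [4, section 4.7]. More recent treatments include [9], on restricted parameter spaces, and [10], on Gaussian sequences of priors. The abstract minimax theorems of Le Cam [8] use a compact, possibly enlarged, class of procedures, and so do not decide (1.1) for ordinary estimates. We know of no earlier necessary and sufficient condition.

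The purpose of this paper is to find the limits of the theorem of Girshick and Savage. Section 2 gives a formula for $\underline V$, valid for every translation family and every finite nonnegative Borel loss. If truncation is replaced by multiplication with a summable function, the standard condition becomes necessary as well as sufficient. When $V$ and all conditional risks of invariant estimates are finite, the same formula gives the minimax risk of randomized estimates.

Section 3 fixes the error distribution. For a single observation, $V=\underline V$ holds for every loss if and only if the error is bounded. For *every* unbounded error on the line, the normal included, we construct a continuous loss, equal to $t^2$ near zero, under which a best invariant estimate exists and has finite positive risk, while $\bar V=0$.

Section 4 fixes the loss, assumed continuous and bowl-shaped on the line. Only a loss which is unbounded on just one side, say the right, can cause failure. For such a loss, $V=\underline V$ holds in every translation family if and only if

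$$\int^{\infty}\frac{W(t)}{W(t+b)}\,dt<\infty\quad\text{for some } b>0. \tag{1.2}$$

Thus growth like $e^t$ permits failure, while growth like $t^{at}$, $a>0$, does not. For $W(t)=t_+$ and one observation we compute all three numbers in (1.1). With St. Petersburg errors they are $0$, $1$ and $\infty$.

Section 5 treats a $d$-dimensional normal mean with known covariance and convex loss. The equality always holds for $d=1$. For $d=2$ it holds if $V$ is finite, and may fail otherwise. For $d\ge3$ there is an analytic convex loss with $V=1$ and $\bar V=0$.

## 2. The supremum of the Bayes risks in a translation family

The observation is $(X,Z)$, where $X=\theta+U$, $\theta\in R^d$, and $(U,Z)$ has a known distribution $F$. The variable $Z$ takes values in a standard Borel space, and $F_z$ denotes the conditional distribution of $U$ given $Z=z$. The families of [5] have this form, with $X$ the sample mean and $Z$ the residuals. If $Z$ is absent we call the family *simple*.

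Throughout, $W:R^d\to[0,\infty)$ is Borel. An estimate is written $x+s(x,z)$ with $s$ Borel, and its risk is

$$\rho(s,\theta)=\int W[u+s(\theta+u,z)]\,dF(u,z).$$

It is *invariant* if $s=f(z)$, and its risk is then a constant $\rho(f)$. In a simple family $f$ is a constant $c$. We put

$$V=\inf_f\rho(f),\qquad \bar V=\inf_s\sup_\theta\rho(s,\theta),\qquad \underline V=\sup_G\inf_s\int\rho(s,\theta)\,dG(\theta),$$

where $G$ ranges over probability measures. Let $\bar V_r$ be the minimax risk when $s$ may also depend on an independent random variable. Then $\underline V\le\bar V_r\le\bar V$.

Let $Q_k=k+[0,1)^d$ for $k\in\mathbb Z^d$. A Borel function $h:R^d\to[0,1]$ will be called a *damping function* if

$$\|h\|=\sum_k\sup_{Q_k}h<\infty .$$

Define

$$V(h)=\inf_f\int h(u)\,W[u+f(z)]\,dF(u,z). \tag{2.1}$$

**THEOREM 2.1.** *For every translation family and every $W$,*

$$\underline V=\sup_h V(h), \tag{2.2}$$

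*where $h$ ranges over the damping functions. Hence $V=\underline V$ if and only if $V(h_n)\to V$ for some sequence of damping functions.*

PROOF. The inequality $\underline V\ge V(h)$ comes from a modification of the averaging argument in lemma 2 of [5, section 3]. Enlarging $h$, we may suppose that it equals a constant $a_k$ on each $Q_k$ and is not identically zero. Let $C=[0,T)^d$ and $H(\theta)=\sup_{x\in C}h(x-\theta)$. Thus $H$ is the supremum over $k$ of $a_k$ times the indicator of $C-Q_k$, a cube of side $T+1$. For every positive integer $L$,

$$\int H\,d\theta\le (T+2L+1)^d+(T+1)^d\sum_{|k|_\infty>L}a_k ,$$

so that $\limsup_{T\to\infty}T^{-d}\int H\le1$. Since $H(x-u)\ge h(u)$ for $x\in C$, every $s$ satisfies

$$\int\rho(s,\theta)H(\theta)\,d\theta=\int dx\int H(x-u)\,W[u+s(x,z)]\,dF\ge T^d\,V(h).$$

Take the prior with density proportional to $H$ and let $T\to\infty$. This gives $\underline V\ge V(h)$.

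Conversely, suppose that the right side $v$ of (2.2) is finite, and fix $G$. Put $h_k(u)=G(Q_k-u)$. Then $\sum_kh_k=1$ and $\|h_k\|\le\sum_jG(Q_k-Q_j)\le2^d$. Every finite sum of distinct $h_k$ is therefore a damping function. Since $V(h)$ is superadditive in $h$, it follows that $\sum_kV(h_k)\le v$.

Choose $f_k$ attaining $V(h_k)$ to within $\epsilon_k>0$, where $\sum\epsilon_k=\epsilon$. Set $s(x,z)=f_k(z)$ for $x\in Q_k$. The expected risk of $s$ under $G$ is

$$\sum_k\int h_k(u)\,W[u+f_k(z)]\,dF\le v+\epsilon ,$$

which proves (2.2).

Functions $h$ of bounded support do not suffice in (2.2), even for normal errors and convex loss. An example is given at the end of section 5.

Write $\rho_z(c)=\int W(u+c)\,dF_z(u)$ for the conditional risk. The next theorem needs no continuity of $W$ and no density for $F$.

**THEOREM 2.2.** *Suppose that $V<\infty$ and that, for almost every $z$, $\rho_z(c)<\infty$ for all $c$. Then $\bar V_r=\underline V$. In this case the condition of theorem 2.1 is also necessary and sufficient for $V=\bar V_r$.*

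PROOF. We first note that (2.1) is unchanged if $f$ is required to have finite risk. Take $f_0$ of finite risk. Given $f$, replace it by $f_0$ on the set where $\rho_z(f(z))>n$. The new function has finite risk. The integral in (2.1) increases by at most the contribution of that set to $\rho(f_0)$, and this tends to zero as $n\to\infty$.

Let $\mathcal M$ be the convex hull of the finite measures

$$m_f(A)=\int 1_A(u)\,W[u+f(z)]\,dF,\qquad \rho(f)<\infty .$$

Put $\chi(x)=\prod_i(1-|x_i|)_+$, so that $\sum_k\chi(x-k)=1$. For a finite measure $m$ let $\hat m(y)=\int\chi(u-y)\,dm(u)$. This belongs to the space $C_0$ of continuous functions vanishing at infinity.

We claim that for each $n\ge1$ some $m_n\in\mathcal M$ satisfies

$$\sup_\theta\sum_{|k|_\infty\le n}\hat m_n(k-\theta)<\underline V+\frac1n. \tag{2.3}$$

Otherwise the sums in (2.3), as functions of $\theta$, form a convex subset of $C_0$ which misses the open ball of radius $\underline V+1/n$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation 1 gives each of them an integral of at least $\underline V+1/n$. Since the sums are nonnegative, so does its absolute value $G$. The function

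$$h(u)=\int\sum_{|k|_\infty\le n}\chi(\theta+u-k)\,dG(\theta)$$

is at most 1 and is dominated by a finite sum of functions $G(Q_k-u)$. It is thus a damping function with $V(h)\ge\underline V+1/n$, contrary to theorem 2.1.

Taking $\theta=0$ in (2.3) gives $m_n([-n,n]^d)\le\underline V+1/n$. A subsequence of $m_n$ therefore converges vaguely to a measure $m_\infty$ of mass at most $\underline V$. Along it, $\hat m_n\to\hat m_\infty$ pointwise, and boundedly by (2.3), hence weakly in $C_0$. A convex set has the same weak and norm closures. So, given positive $\epsilon_k$ with sum $\epsilon$, there are $\mu_k\in\mathcal M$ with $\sup|\hat\mu_k-\hat m_\infty|\le\epsilon_k$.

On observing $(x,z)$, choose $k$ with probability $\chi(x-k)$, choose $f$ according to the finite mixture which defines $\mu_k$, and estimate $x+f(z)$. The risk is

$$\sum_k\hat\mu_k(k-\theta)\le\sum_k\hat m_\infty(k-\theta)+\epsilon=m_\infty(R^d)+\epsilon\le\underline V+\epsilon$$

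for every $\theta$. This completes the proof.

Theorem 4.2 will show that the conclusion can fail when the finiteness hypotheses are dropped.

## 3. Error distributions for which invariant estimates suffice under every loss

**THEOREM 3.1.** *Let $F$ be the error distribution of a simple family in $R^d$.*

*(a) If $F$ has bounded support, then $V=\underline V$ for every $W$.*

*(b) If $F$ has unbounded support, there is a continuous $W$ for which a best invariant estimate exists, $0<V<\infty$, and $\bar V=0$. When $d=1$, one can take $W(t)=t^2$ for $|t|\le1$ and $W(t)>0$ for $t\ne0$.*

Part (a) is theorem 2.1 with $h$ the indicator of the support. For part (b) we need two lemmas about simple families on the line. For $B\ge0$ put

$$N(B)=\sup_t\int_{[t,t+1]}B\,dF .$$

The first lemma isolates the mechanism behind the example in [5].

**LEMMA 1.** *If $\inf_cN[W(\cdot+c)]=0$, then $\bar V=0$.*

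PROOF. For each integer $k$ choose $c_k$ with $N[W(\cdot+c_k)]\le\epsilon2^{-|k|}$. Put $s(x)=c_k$ on $[k,k+1)$. Whatever $\theta$ is, observations in that interval contribute at most $\epsilon2^{-|k|}$ to the risk. Hence $\rho(s,\theta)\le3\epsilon$.

**LEMMA 2.** *Let $F$ have unbounded support and let $0<\epsilon<1$. There is a continuous $B>0$, equal to 1 outside a bounded interval, such that*

$$N(B)\le\epsilon,\qquad \int B(u+c)\,dF(u)\ge1-\epsilon\quad\text{for all }c. \tag{3.1}$$

PROOF. By reflection we may suppose the support unbounded above. Let $r(t)=\min(t_+,1)$ and

$$r_b(t)=\frac{r(t-b)}{\int r(u-b)\,dF(u)} .$$

Fix an integer $n\ge8/\epsilon$. Choose $b_1<\dots<b_n$ successively so that the probability measure $r_{b_i}dF$ gives mass at most $1/n$ to $[b_{i+1}-1,\infty)$. Put $B_+=n^{-1}\sum_i r_{b_i}$. This function is bounded, continuous, nondecreasing, and at least 1 far to the right.

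Given $[t,t+1]$, let $j$ be the largest index with $b_j<t+1$; if there is none, $B_+$ vanishes on the interval. The integral of $r_{b_i}$ over the interval is zero for $i>j$, at most 1 for $i=j$, and at most $1/n$ for $i<j$. Thus $N(B_+)\le2/n\le\epsilon/4$. Also $\int B_+dF=1$. By continuity and monotonicity there is an $\eta>0$ such that

$$\int B_+(u+c)\,dF\ge1-\epsilon/2\qquad\text{for }c\ge-\eta .$$

We next find a bounded, continuous, nonincreasing $B_-\ge0$, at least 1 far to the left, such that

$$N(B_-)\le\epsilon/4,\qquad\int B_-(u+c)\,dF\ge1\quad\text{for }c\le-\eta .$$

If the support is unbounded below, the reflection of the preceding construction gives it. Otherwise let $\ell$ be the least point of the support and take $B_-(t)=Kr(\ell-t)$. This vanishes on the support. Since $F[\ell,\ell+\eta)>0$, it has the remaining properties for large $K$.

The function $B_0=B_++B_-+\epsilon/2$ satisfies $N(B_0)\le\epsilon$ and $\int B_0(u+c)\,dF\ge1$ for all $c$. Choose $R$ so that $B_0(t)\ge1$ for $|t|\ge R$, and $M$ so that $F\{|u|>M\}\sup B_0\le\epsilon$. Let $B$ be continuous, equal to $B_0$ for $|t|\le R+2M$, between 1 and $B_0$ elsewhere, and equal to 1 for large $|t|$.

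Then $N(B)\le\epsilon$. For the second inequality in (3.1), integrate over $|u|\le M$ only. There $B(u+c)=B_0(u+c)$ if $|c|\le R+M$, and $B(u+c)\ge1$ otherwise. In either case the integral is at least $1-\epsilon$.

PROOF OF THEOREM 3.1(b). Some coordinate of $U$ is unbounded, and the loss may be made to depend on that coordinate alone. So let $d=1$.

Put $W_0(t)=\min(t^2,1)$ and $\rho_0(c)=\int W_0(u+c)\,dF$. Then $\rho_0(c)\to1$ as $|c|\to\infty$. Taking $-a_0$ in the support of $F$, we have $\rho_0(a_0)=1-3\delta$ with $\delta>0$.

For $k\ge1$ let $B_k$ be given by lemma 2 with $\epsilon=\delta2^{-k}$, and put $D_k(t)=B_k(t-a_k)-1$. Choose $a_1,a_2,\dots$ successively so large that the $D_k$ have disjoint supports, that of $D_k$ lies to the right of $k$, and

$$\int|D_j(u+a_k)|\,dF\le\delta2^{-j-k}\qquad(j\ge1,\ k\ge0,\ j\ne k). \tag{3.2}$$

This is possible because $\int|B_j(u+c)-1|\,dF\to0$ as $|c|\to\infty$, and each stage imposes finitely many conditions.

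Define $W=W_0+\sum_{k\ge1}D_k$. It is continuous, equals $t^2$ on $[-1,1]$, and is positive except at zero. The negative parts of the $D_k$ sum to at most 1, so we may integrate term by term. By (3.1) and (3.2),

$$\rho(c)\ge\rho_0(c)-\delta\quad\text{for all }c,\qquad\rho(a_0)\le1-2\delta .$$

Hence $\rho(a_0)<\liminf_{|c|\to\infty}\rho(c)$. By Fatou's lemma $\rho$ is lower semicontinuous, so it attains its minimum. The minimum is positive because $F$ is not degenerate.

Finally, for $k\ge1$,

$$W(u+a_k)\le B_k(u)+\sum_{j\ne k}|D_j(u+a_k)|.$$

Therefore $N[W(\cdot+a_k)]\le2\delta2^{-k}$, and lemma 1 gives $\bar V=0$.

## 4. Bowl-shaped losses for which invariant estimates suffice in every translation family

In this section $d=1$. We call $W$ *bowl-shaped* if every set $\{W\le a\}$ is an interval. This includes all convex and all monotone losses. The limits $W(-\infty)$ and $W(\infty)$ then exist in $[0,\infty]$. If exactly one is infinite, we may suppose by reflection that it is $W(\infty)$.

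**THEOREM 4.1.** *Let $W$ be continuous and bowl-shaped. Then $V=\underline V$ in every translation family if and only if one of the following holds:*

*(a) both limits are finite;*

*(b) both limits are infinite;*

*(c) $W(-\infty)<\infty=W(\infty)$, and (1.2) holds.*

*In the remaining case there is a simple family, with a bounded density, for which $V=\infty$ and $\bar V\le W(-\infty)<\infty$.*

Case (a) is contained in [5], and case (b) follows from the usual truncation argument. The new assertions are case (c) and its converse.

PROOF. When $W(-\infty)<\infty=W(\infty)$, put $w(t)=\sup_{y\le t}W(y)$. Then $w$ is nondecreasing, $w(-\infty)=W(-\infty)$, and

$$W\le w\le\max[W,\,W(-\infty)].$$

In particular $w=W$ far to the right. Comparison on unit intervals shows that (1.2) is equivalent to

$$\sum_{n\text{ large}}\frac{w(n)}{w(n+b)}<\infty\quad\text{for some positive integer }b. \tag{4.1}$$

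*Sufficiency.* We use the following selection theorem [1, propositions 7.47 and 7.50]. The infimum over $c$ of a nonnegative Borel function of $(z,c)$ is universally measurable, and a universally measurable choice $c=f(z)$ attains it to within any given $\epsilon>0$. Such an $f$ agrees almost everywhere with a Borel function. Hence

$$V(h)=E\,\inf_c\int h(u)W(u+c)\,dF_Z(u),\qquad V=E\,\inf_c\rho_Z(c). \tag{4.2}$$

Let $\rho_{z,L}(c)=\int_{[-L,L]}W(u+c)\,dF_z$ and $v_z=\lim_{L\to\infty}\inf_c\rho_{z,L}(c)$. We claim that

$$v_z=\inf_c\rho_z(c), \tag{4.3}$$

provided, in case (c), that $\rho_z(c_0)<\infty$ for some $c_0$.

Only the inequality $v_z\ge\inf\rho_z$ needs proof, and we may suppose $v_z<\infty$. Choose $c_L$ with $\rho_{z,L}(c_L)\le v_z+1/L$, and pass to a subsequence tending to $c^*\in[-\infty,\infty]$. If $c^*$ is finite, Fatou's lemma gives $\rho_z(c^*)\le v_z$. If $c^*$ is infinite, it gives $W(c^*)\le v_z$. We are then in case (a), or in case (c) with $c^*=-\infty$. In either case $\rho_z(c)\to W(c^*)$ as $c\to c^*$, by dominated convergence; in case (c) the dominating function is $w(u+c_0)$. This proves (4.3).

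If (4.3) holds for almost all $z$, then (4.2) and monotone convergence give $V(1_{[-L,L]})\to V$, and theorem 2.1 applies.

There remains case (c) with $\rho_z\equiv\infty$ on a set of positive probability. Take $b$ as in (4.1). For $j\ge1$ define

$$h_j(u)=\frac{w(n-j-b)}{w(n-j)}\qquad\text{for } n\le u<n+1,\ n\ge n_j,$$

and $h_j(u)=0$ for $u<n_j$. Choose the integer $n_j$ so large that $W=w>0$ on $[n_j-j,\infty)$ and $\|h_j\|\le2^{-j}$. Then $h=\sum h_j$ is a damping function.

Given $c$, take $j\ge\max(1,-c)$. For $n\le u<n+1$ and $n\ge n_j$,

$$h(u)W(u+c)\ge w(n-j-b)\ge W(u-j-b-1).$$

Since $W$ is bounded on left half-lines, $\rho_z(-j-b-1)=\infty$ implies $\int h(u)W(u+c)\,dF_z=\infty$. By (4.2), $V(h)=\infty$. Thus $\underline V=V=\infty$.

*Necessity.* Suppose that (4.1) fails. For each $j\ge1$ the series $\sum_n w(n-j)/w(n+1)$ then diverges, and its terms are at most 1. We can therefore choose finite blocks of positive integers $I_1<I_2<\cdots$ such that $W=w\ge2^j$ on $[\min I_j-j,\infty)$ and

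$$j\le\sum_{n\in I_j}\frac{w(n-j)}{w(n+1)}\le2j .$$

Put $p_n=1/[jw(n+1)]$ for $n\in I_j$, and $p_n=0$ outside the blocks. Then

$$1\le\sum_{n\in I_j}p_nw(n-j)\le2,\qquad\sum_{n\in I_j}p_n\le2^{1-j}.$$

Let $F$ have density $\kappa p_n$ on $[n,n+1)$, where $\kappa$ is the normalizing constant. Every block with $j\ge-c$ contributes at least $\kappa$ to $\rho(c)$. Hence $V=\infty$.

Put $w_0=w-W(-\infty)\ge0$. For $c\le0$ and $n\in I_j$,

$$\int_n^{n+1}w_0(u+c)\,dF\le\kappa/j .$$

For each fixed $n$ this integral also tends to zero as $c\to-\infty$. Since the blocks are finite, the convergence is uniform in $n$, and $N[w_0(\cdot+c)]\to0$. By lemma 1 of section 3 the minimax risk for the loss $w_0$ is zero. As $W\le W(-\infty)+w_0$, the proof is complete.

Condition (1.2) holds if $W(t)=t^{at}$ for large $t$, with $a>0$, since then $W(t)/W(t+b)\le t^{-ab}$. It fails whenever

$$\liminf_{t\to\infty}\frac{\log W(t)}{t\log t}=0 .$$

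Indeed, if the series (4.1), begun at $n_0$, has sum $S$, the inequality of the arithmetic and geometric means gives $w(n_0+kb)\ge w(n_0)(k/S)^k$.

For the loss used in the example of Girshick and Savage, all three values can be found explicitly.

**THEOREM 4.2.** *Let $W(t)=t_+$ in a simple family on the line. Then*

*(a) $V=0$ if $\int u_+\,dF<\infty$, and $V=\infty$ otherwise;*

*(b) $\underline V=0$ if $\sup_{t>0}tF[t,t+1]<\infty$, and $\underline V=\infty$ otherwise;*

*(c) $\bar V=\bar V_r=\lambda$, where*

$$\lambda=\lim_{L\to\infty}\ \limsup_{t\to\infty}\ tF[t,t+L]. \tag{4.4}$$

PROOF. (a) If the integral is finite, let $c\to-\infty$ and use dominated convergence. If it is infinite, so is every $\rho(c)$.

(b) If the supremum is finite, then $\int h(u)u_+\,dF<\infty$ for every damping function, and $V(h)=0$ as in (a). Otherwise choose increasing positive integers $n_j$ with $n_jF[n_j,n_j+1)\ge2^j$. Let $h=2^{-j}$ on $[n_j,n_j+1)$ and $h=0$ elsewhere. Then $\int h(u)u_+\,dF=\infty$, so $V(h)=\infty$. Now apply theorem 2.1.

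(c) Suppose that a possibly randomized estimate has risk at most $R<\infty$. Fix $T,L>0$ and integrate the risk over $-t-T-L\le\theta\le-t+T$, where $t>0$. Retain only the contribution of $|x|\le T$ and $t\le u\le t+L$. This gives

$$(2T+L)R\ge tF[t,t+L]\int_{-T}^TE\Big(1+\frac{s(x)}t\Big)_+dx ,$$

where $E$ refers to the randomization. By Fatou's lemma the last integral has lower limit at least $2T$ as $t\to\infty$. Letting $t$, then $T$, then $L$ tend to infinity, we obtain $R\ge\lambda$.

Conversely, let $\lambda<\infty$. Choose $0<t_1<t_2<\cdots$, tending to infinity, such that $tF[t-L,t+L]\le\lambda+\epsilon$ for $t\ge t_L$. Use the estimate

$$g(x)=-t_L\qquad\text{for }L-1\le|x|<L .$$

Write $\theta=-t$. If $t\le t_1$ the loss is zero. Otherwise let $L$ be the largest integer with $t_L<t$. The loss is at most $t$ and vanishes unless $|x|<L$. The risk is therefore at most $tF[t-L,t+L]\le\lambda+\epsilon$, which proves (c).

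The example of [5] has density $u^{-2}$ on $[1,\infty)$, and there $\underline V=\bar V=0$. For the St. Petersburg distribution $F\{2^k\}=2^{-k}$, $k\ge1$, the theorem gives instead

$$\underline V=0,\qquad\bar V=1,\qquad V=\infty .$$

For a density proportional to $1/u$ on $\bigcup_{k\ge1}[2^k,2^k+k]$, it gives $\underline V=0$ and $\bar V_r=\infty$. In this last problem the infimum of the expected risk is zero for every prior, and yet every estimate has unbounded risk.

## 5. Convex loss functions for the mean of a normal distribution

**THEOREM 5.1.** *Let $X$ be normal with mean $\theta\in R^d$ and identity covariance.*

*(a) If $W$ is convex, then $V=\underline V$ in each of the following cases: $d=1$; $d=2$ and $V<\infty$; $d$ is arbitrary and $\rho(c)$ is finite on a nonempty open set.*

*(b) For $d\ge2$ there is a positive analytic convex $W$ with $V=\infty$ and $\bar V=0$.*

*(c) For $d\ge3$ there is a positive analytic convex $W$ with $V=1$ and $\bar V=0$.*

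Part (a) rests on a lemma which does not involve normality. We use three standard facts [11, sections 6 and 8].

1. If points $c_n$ of a closed convex set satisfy $|c_n|\to\infty$ and $c_n/|c_n|\to e$, the set is carried into itself by translation by $ae$, $a\ge0$.
2. If that set is a sublevel set of a finite convex function, the function is nonincreasing in direction $e$ on every line.
3. The relative interior $\operatorname{ri}K$ of a convex set is unchanged by closure and commutes with linear maps.

**LEMMA 1.** *Let $U$ be a random vector in $R^d$, and let $A_L$ be increasing events whose probabilities tend to 1. Let $W\ge0$ be finite and convex, and put*

$$\rho(c)=EW(U+c),\qquad\rho_L(c)=E[W(U+c)1_{A_L}].$$

*If $K$ is a nonempty closed convex set and $\rho$ is finite on $\operatorname{ri}K$, then $\inf_K\rho_L\to\inf_K\rho$.*

PROOF. We use induction on $d$, the case $d=0$ being trivial. Let $v=\lim_L\inf_K\rho_L$, so that $v\le\inf_K\rho<\infty$. Choose $c_L\in K$ with $\rho_L(c_L)\le v+1/L$. If a subsequence converges, Fatou's lemma finishes the proof.

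Otherwise we may suppose $|c_L|\to\infty$ and $c_L/|c_L|\to e$. By Fatou's lemma there is a $u$ for which $W(u+c_L)$ is bounded along a subsequence. Thus $K+ae\subset K$ for $a\ge0$, and $W$ is nonincreasing in direction $e$.

Let $P$ be the orthogonal projection onto $e^\perp$, and define $W'(Pt)=\lim_{a\to\infty}W(t+ae)$. This is a finite nonnegative convex function with $W'(Pt)\le W(t)$. Form $\rho'$ and $\rho_L'$ from $W'$, $PU$ and the same events. Let $K'$ be the closure of $PK$.

For $c\in\operatorname{ri}K$, dominated convergence gives $\rho(c+ae)\to\rho'(Pc)<\infty$. So $\rho'$ is finite on $\operatorname{ri}K'$, and

$$\inf_K\rho\le\inf_{\operatorname{ri}K'}\rho'=\inf_{K'}\rho'=\lim_L\inf_{K'}\rho'_L\le v .$$

The first equality follows from convexity along segments ending in $\operatorname{ri}K'$. The second is the induction hypothesis.

PROOF OF THEOREM 5.1(a). Let $\varphi$ denote the standard normal density, and take $A_L=\{|U|\le L\}$. Use the damping functions $h_L(u)=\min[1,(L/|u|)^{d+1}]$. The set $S$ of $c$ for which $\int h_L(u)W(u+c)\varphi(u)\,du$ is finite does not depend on $L$. The substitution $t=u+c$ shows that

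$$S=\Big\{c:\int(1+|t|)^{-d-1}e^{c\cdot t}\,W(t)\varphi(t)\,dt<\infty\Big\}.$$

This set is convex and contains every $c$ with $\rho(c)<\infty$. Moreover $\rho$ is finite in the interior of $S$, since for $\eta>0$ the function $\sum_i\cosh\eta t_i$ exceeds a positive multiple of $(1+|t|)^{d+1}$. Theorem 2.1 gives

$$\underline V\ge\lim_L\inf_{S}\rho_L . \tag{5.1}$$

If $S$ is empty, then $\underline V=\infty$. If $S$ has an interior point, lemma 1 applied to its closure gives $\underline V\ge V$. This settles the third case of (a).

If $W(t)\to\infty$ as $|t|\to\infty$, apply Fatou's lemma to approximate minimizers in (5.1). Either a subsequence converges, and $\underline V\ge V$, or they tend to infinity, and $\underline V=\infty$.

It remains to consider a nonempty $S$ without interior, and a $W$ with an unbounded sublevel set. Then $W$ is nonincreasing in some direction $e$, so that $S+ae\subset S$ for $a\ge0$. This is impossible for $d=1$.

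For $d=2$ and $V<\infty$, choose $c_0$ with $\rho(c_0)<\infty$, and let $K=\{c_0+ae:a\ge0\}$. Then $\rho$ is finite on $K$. The convex set $S$ contains $K$ and has no interior, so it lies in the line through $K$. On that line $\rho_L$ is nonincreasing in direction $e$, whence $\inf_S\rho_L=\inf_K\rho_L$. Lemma 1 and (5.1) again give $\underline V\ge V$.

PROOF OF THEOREM 5.1(b) AND (c). It suffices to treat $d=2$ and $d=3$ respectively, since the loss may ignore further coordinates. Put $k=d-1$, and write points of $R^d$ as $t=(t',t_d)$. For a Borel function $q:R^k\to[0,1]$, not almost everywhere zero, define

$$\Lambda_q(t)=\int_{R^k}\exp\Big(y\cdot t'-t_d-\frac{|y|^2+1}2\Big)\,q(y)\,dy . \tag{5.2}$$

This mixture of exponentials of linear functions is finite, positive, analytic and convex. Completing the square and using $Ee^{-U_d}=e^{1/2}$, we have

$$\varphi(u')\,E\Lambda_q(u'+c',\,U_d+c_d)=e^{-c_d}\int e^{c'\cdot y}q(y)\,\varphi(u'-y)\,dy . \tag{5.3}$$

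Integration over $u'$ shows that, under the loss $\Lambda_q$, the invariant estimate $x+c$ has risk

$$e^{-c_d}\int e^{c'\cdot y}q(y)\,dy . \tag{5.4}$$

Now consider the estimate $(x'+c',\ x_d+c_d+|x'|^2/2)$. The added term multiplies (5.3) by $e^{-|\theta'+u'|^2/2}$. For every $\theta$, its risk is therefore at most

$$(2\pi)^{k/2}\,e^{-c_d}\sup_y\,e^{c'\cdot y}q(y). \tag{5.5}$$

The examples exploit the difference between the integral in (5.4) and the supremum in (5.5).

For (b), take $k=1$, $q=1$ and $W=\Lambda_q$, which is a multiple of $\exp(t_1^2/2-t_2)$. Then (5.4) is infinite for every $c$, while (5.5) tends to zero when $c'=0$ and $c_2\to\infty$.

For (c), take $k=2$. Let $q(y)=e^{-y_2^2}$ on the set where $y_2>0$ and $|y_1|<e^{y_2^2}$, and $q=0$ elsewhere. Put

$$W(t)=e^{-t_2-1/2}+\Lambda_q(t). \tag{5.6}$$

If $c_1\ne0$, the integral in (5.4) equals

$$\frac2{|c_1|}\int_0^\infty e^{c_2y-y^2}\sinh\big(|c_1|e^{y^2}\big)\,dy=\infty .$$

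If $c_1=0$, it equals $2\int_0^\infty e^{c_2y}dy$. Thus $\rho(c)$ is finite only when $c_1=0$ and $c_2<0$, and then

$$\rho(c)=e^{-c_2}+\frac{2e^{-c_3}}{|c_2|}.$$

It follows that $V=1$. On the other hand $\sup_ye^{ay_2}q(y)\le e^{a^2/4}$. By (5.5) the estimate

$$g_a(x)=\Big(x_1,\ \ x_2+a,\ \ x_3+a^2+\frac{x_1^2+x_2^2}2\Big)$$

has risk at most $e^{-a}+2\pi e^{-3a^2/4}$ for every $\theta$. Letting $a\to\infty$ gives $\bar V=0$, and the theorem is proved.

For a fixed convex loss, failure can occur for at most one covariance of the form $\sigma^2I$. Indeed, failure at $\sigma$ implies $\underline V<\infty$, so the corresponding set $S$ is nonempty. For any smaller variance the additional Gaussian factor makes $\rho$ finite everywhere, and part (a) applies after a change of scale.

Finally, (5.2) supplies the example promised in section 2. Take $d=2$, $q(y)=(1+y^2)^{-1}$ and $W(t)=(t_1-1)^2+\Lambda_q(t)$. By (5.4), finite risk requires $c_1=0$, and then $\rho(c)=2+\pi e^{-c_2}$. Hence $V=\underline V=2$ by theorem 5.1(a). But if $h$ has bounded support, taking $c_1=1$ and $c_2\to\infty$ shows that $V(h)\le1$. The truncation condition is therefore strictly stronger than the condition of theorem 2.1.
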